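# Optimal stopping under model uncertainty: when no optimal stopping time exists

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the value of a finite horizon stopping problem under a distorted expectation is attained when the filtration is atomless at positive times. Rewards are continuous, nonnegative, suitably integrable and zero at time zero. We prove that a continuous distortion admits an optimal stopping time in every such model if and only if it is piecewise convex. Otherwise attainment fails for a bounded path-dependent reward in a Brownian filtration. Among concave distortions, only the finite mixtures of Average Value at Risk remain.

The failure also occurs for a Black–Scholes put with two close exercise dates, when the price is observed at these dates only. If the interest rate is positive and at most the dividend yield, no optimal exercise region exists under any $C^3$ distortion with negative second derivative. Under a nondegeneracy condition, the optimal rule randomizes on a layer whose width is of the order of the cube root of the time step, and its limiting profile is an explicit cubic.

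## 1. Introduction

A decision maker who is unsure of the model may evaluate a reward by a convex risk measure. Most law-invariant risk measures are not time-consistent, so dynamic programming does not apply directly. Belomestny and Krätschmer [2] overcame this for divergence risk measures $\rho_0^\Phi$ by proving
$$
\sup_{\tau}\rho_0^{\Phi}(-Y_\tau)=\inf_{x\in\mathbb R}\,\sup_{\tau}\mathbb E[\Phi^*(x+Y_\tau)-x]
$$
for filtrations that are atomless and countably generated at positive times. In [3] they obtained a similar representation for the distorted expectations
$$
\mathcal E^w(Z)=\int_0^\infty w(\mathrm P(Z>x))\,dx,\qquad Z\ge0,
$$
with continuous concave $w$. Both proofs show that randomized stopping times do not increase the value.

Attainment is a separate question. A randomized optimizer exists by compactness. An ordinary one is obtained in [2, Proposition 3.5] in discrete time, provided that certain families of conditional expectations are *thin* in the sense of Kingman and Robertson [10]. For functions of a geometric Brownian motion on an infinite horizon, Xu and Zhou [14] construct optimal stopping times for several shapes of $w$ by Skorokhod embedding. One might therefore hope that on an atomless filtration the optimizer, like the value, can always be derandomized.

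We determine for which continuous distortions this hope is justified. The condition is that $[0,1]$ splits into finitely many intervals on which $w$ is convex (Theorem 3.1). For every other $w$ we construct a problem without a solution. Among the risk measures of [3] given by a concave distortion, the existence theorem of [2] thus extends to finite mixtures of Average Value at Risk and no further.

We then show that no specially constructed reward is needed. For a put with exercise dates $t$ and $t+\Delta$, the curvature of $w$ can destroy the exercise boundary. Under the conditions of Theorem 3.4(ii), the boundary is replaced by a layer of width of order $\Delta^{1/3}$, on which the rescaled probability of waiting tends to
$$
\tfrac12+\tfrac34v-\tfrac14v^3,\qquad -1\le v\le1 .
$$
For the concave distortions and parameters of Corollary 3.5, an exercise region made of $n$ intervals loses at least a constant times $n^{-2}$.

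Section 2 fixes the setting and Section 3 states the results. Section 4 relates them to earlier work, and Section 5 treats the Wang transform explicitly. The randomized problems are studied in Section 6. Section 7 and the appendix contain the proofs.

## 2. The set-up

Let $\mathbb T$ be $[0,T]$, or a finite subset containing $0$ and $T$. Let $(\mathcal F_t)_{t\in\mathbb T}$ be a complete filtration with trivial $\mathcal F_0$, right-continuous if $\mathbb T=[0,T]$. We speak of an **atomless model** if

- $\mathcal F_t$ is atomless for each $t\in\mathbb T\setminus\{0\}$, and
- the reward $Y$ is adapted and nonnegative, has continuous paths on $\mathbb T$, and satisfies $Y_0=0$.

Write $Y^*=\sup_tY_t$, and let $\mathcal T$ be the set of $\mathbb T$-valued stopping times.

A **distortion** is a continuous nondecreasing map $w:[0,1]\to[0,1]$ with $w(0)=0$ and $w(1)=1$. It is **piecewise convex** if there are $0=\alpha_0<\dots<\alpha_n=1$ such that $w$ is convex on each $[\alpha_{j-1},\alpha_j]$. We study the problem
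$$
\text{maximize }\ \mathcal E^w(Y_\tau)\ \text{ over }\ \tau\in\mathcal T. \tag{2.1}
$$

**Example 2.1.** For $\alpha\in\,]0,1]$, the distortion $w(u)=1\wedge(u/\alpha)$ gives $\mathcal E^w(Z)=AV@R_\alpha(-Z)$. It is piecewise convex.

**Example 2.2.** Let $\mathcal N$ be the standard normal distribution function. The distortions
$$
u^\theta\ \ (0<\theta<1),\qquad \mathcal N(\mathcal N^{-1}(u)+\theta)\ \ (\theta>0),\qquad 1-(1-u^{1/\theta})^{\theta}\ \ (\theta>1)
$$
are the proportional hazard, Wang and MINMAXVAR transforms. They are smooth with $w''<0$ on $]0,1[$.

For divergence risk measures we adopt the assumptions of [2]. Thus $\Phi:[0,\infty[\,\to[0,\infty]$ is convex and lower semicontinuous, with
$$
1\in\operatorname{int}(\operatorname{dom}\Phi),\qquad \inf\Phi=0,\qquad \lim_{x\to\infty}\Phi(x)/x=\infty. \tag{2.2}
$$
By [2, Lemma A.1], the conjugate $\Phi^*$ is finite, convex and nondecreasing, and $\Phi^*(x)-x\to\infty$ as $|x|\to\infty$. Moreover, $\rho_0^\Phi(-Z)=\inf_x\mathbb E[\Phi^*(x+Z)-x]$ on the Orlicz heart
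$$
H^{\Phi^*}=\{Z:\ \mathbb E\,\Phi^*(s|Z|)<\infty\text{ for all }s>0\}.
$$

## 3. Main results

### 3.1. The existence of solutions

**Theorem 3.1.** *For a distortion $w$, the following statements are equivalent.*

*(i) $w$ is piecewise convex.*

*(ii) Problem (2.1) has a solution in every atomless model with $\mathcal E^w(Y^*)<\infty$.*

*(iii) Problem (2.1) has a solution for every continuous adapted $[0,1]$-valued $Y$ with $Y_0=0$ in the augmented filtration of a Brownian motion on $[0,T]$.*

*(iv) Problem (2.1) has a solution in every atomless model with two positive dates and $0\le Y\le1$.*

A concave function is piecewise convex exactly when it is piecewise linear. This gives the following consequence.

**Corollary 3.2.** *For a concave distortion, statements (ii)–(iv) hold if and only if $\mathcal E^w$ is a finite convex combination of the functionals $AV@R_\alpha(-\,\cdot\,)$, $\alpha\in\,]0,1]$.*

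The argument for sufficiency also dispenses with thinness for divergence risk measures.

**Proposition 3.3.** *Assume (2.2). In every atomless model with $Y^*\in H^{\Phi^*}$, the function $(\tau,x)\mapsto\mathbb E[\Phi^*(x+Y_\tau)-x]$ has a saddle point in $\mathcal T\times\mathbb R$.*

### 3.2. The Bermudan put

Let
$$
dX_s/X_s=(r-\delta)\,ds+\sigma\,dW_s,
$$
where $X_0,\sigma>0$ and $r,\delta\ge0$. Fix $K,t>0$. Consider the atomless model with $\mathbb T=\{0,t,t+\Delta\}$, $Y_0=0$ and
$$
\mathcal F_t=\sigma(X_t),\qquad\mathcal F_{t+\Delta}=\sigma(X_t,X_{t+\Delta}),\qquad Y_s=e^{-rs}(K-X_s)^+\quad(s>0), \tag{3.1}
$$
the $\sigma$-fields being completed.

A **rule** is a measurable function $g:\mathbb R\to[0,1]$. It gives the probability of waiting until $t+\Delta$ as a function of $\log X_t$. The stopping times other than $0$ correspond to indicator functions. We shall see in Section 6 that optimal rules exist, and that their value is the supremum in (2.1).

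Let $F$ and $f$ be the Gaussian distribution function and density of $\log X_t$. We use the following assumption.

**(W)** The distortion $w$ is $C^1$ on $]0,1[$, with $\limsup_{u\downarrow0}uw'(u)<\infty$. Moreover, $I\subseteq\,]-\infty,\log K[$ is an open interval such that $w$ is $C^3$ with $w''<0$ on $F(I)$.

Concavity is not required outside $F(I)$. For $x\in I$, put
$$
\lambda(x)=\frac12+\frac{(rKe^{-x}-\delta)\,w'(F(x))}{\sigma^2\,w''(F(x))\,f(x)} .
$$
Finally, define
$$
\Pi(v)=\begin{cases}0,&v\le-1,\\ \frac12+\frac34v-\frac14v^3,&-1<v<1,\\ 1,&v\ge1.\end{cases}
$$

**Theorem 3.4.** *Assume (W) in the model (3.1).*

*(i) Suppose that $\lambda$ takes both a positive and a negative value on $I$. Then, for all sufficiently small $\Delta$, every optimal rule satisfies $1/3\le g\le2/3$ a.e. on some nondegenerate interval. In particular, (2.1) has no solution.*

*(ii) Suppose that $\lambda(x_*)=0\ne\lambda'(x_*)$ for some $x_*\in I$. Let $\varepsilon$ be the real number with*
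$$
\varepsilon^3=\frac{3\sigma^2\Delta}{8\lambda'(x_*)} .
$$
*Then, for any choice of optimal rules $g_\Delta$ and every $M>0$,*
$$
\lim_{\Delta\downarrow0}\ \operatorname*{ess\,sup}_{|v|\le M}\big|g_\Delta(x_*+\varepsilon v)-\Pi(v)\big|=0 .
$$

**Corollary 3.5.** *Let the distortion $w$ be $C^3$ with $w''<0$ on $]0,1[$, and let $r>0$. Suppose that $\lambda$ is positive somewhere on $]-\infty,\log K[$, which is always so if $\delta\ge r$.*

*Then, for every sufficiently small $\Delta$, problem (2.1) has no solution in the model (3.1). Moreover, there is $c_\Delta>0$ such that, for every $n\ge1$, a stopping time whose exercise region at time $t$ is a union of at most $n$ intervals falls short of the value by at least $c_\Delta n^{-2}$.*

## 4. Discussion

Randomization is known to matter for criteria that are nonlinear in the law. It can strictly improve the value on a binomial tree [8], and it can improve on pure threshold rules for a diffusion [9]. In our examples the ordinary and randomized values agree, and only attainment fails.

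The closest nonexistence result we know is due to Bertucci [4, Proposition 1.3]. He constructs a density-dependent cost for which a mean field stopping game has no solution given by an exit set. Talbi, Touzi and Zhang [12] also find randomized optimizers in mean field stopping. Their heuristic discussion in Section 4.3 associates pure decisions with a continuous law of the surviving particles. Theorem 3.4 shows that at a prescribed exercise date even a lognormal law does not ensure purity.

The positive statements rest on a classical idea: finitely many integrals can be preserved by a nonrandomized decision [5]. The extreme point form of the argument is used for stopping problems in [11] and [2, Appendix C]. It is also classical that this fails for infinitely many integrals [10]. Our contribution in Theorem 3.1 is to identify the shapes of $w$ for which optimality can force infinitely many. The proof of Theorem 3.4 uses the blow-up method of free boundary theory.

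We quote [2], [3], [4] and [12] from their arXiv versions. We have not compared Proposition 3.3 with the addendum to [2], and we claim no priority for that proposition.

The exponent $1/3$ has a simple heuristic explanation. A transition of $g$ from $0$ to $1$ over a width $\ell\gg\sqrt\Delta$ perturbs the distribution function of the reward by about $\Delta/\ell$. The curvature of $w$ makes this cost about $\Delta^2/\ell$. Taking the wrong decision within the layer costs about $\Delta\ell^2$. The two terms balance at $\ell=\Delta^{1/3}$.

Three restrictions should be kept in mind.

1. The filtration in (3.1) matters. A holder who sees the whole path before $t$ can use the Brownian bridge as an independent coin and implement an optimal rule. Theorem 3.4 excludes an optimal *exercise region*, which is what regression methods such as that in [2, Section 5] seek. In the counterexample to Theorem 3.1(iii), the whole path is available and does not help.

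2. Theorem 3.4 concerns two exercise dates, and its proof gives no explicit threshold for $\Delta$.

3. Proposition 3.3 needs some condition at time zero. Take $\mathbb T=\{0,T\}$, $Y_0=1$ and $\mathrm P(Y_T=2)=\alpha/2=1-\mathrm P(Y_T=0)$, with $0<\alpha<1$. Under $AV@R_\alpha$, both stopping times have value $1$. Stopping at zero with probability $\alpha/2$ gives $(3-\alpha)/2>1$, so there is no saddle point.

## 5. An explicit example

For the Wang transform [13] with parameter $\theta>0$, we have $(\log w'(F))'=-\theta/(\sigma\sqrt t)$. Hence
$$
\lambda(x)=\frac12-\frac{\sqrt t}{\sigma\theta}\,(rKe^{-x}-\delta).
$$
If $0<r<\delta+\sigma\theta/(2\sqrt t)$, Corollary 3.5 and both parts of Theorem 3.4 apply, with
$$
e^{x_*}=\frac{rK}{\delta+\sigma\theta/(2\sqrt t)},\qquad \varepsilon^3=\frac{3\sigma^3\theta\,\Delta}{4\sigma\theta+8\delta\sqrt t}.
$$
Without dividends this reduces to $\varepsilon=(3\sigma^2\Delta/4)^{1/3}$.

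Take the market parameters $K=100$, $r=0.05$, $\delta=0.1$, $\sigma=0.2$ of [2], with $t=1$ and $\theta=1/2$. The layer is then centred at the price $100/3$, and its asymptotic half-width in log-price is $(\Delta/100)^{1/3}$.

## 6. The problems with randomized stopping times

We identify a randomized stopping time with its conditional distribution function. Thus let $\mathcal A$ be the set of adapted, right-continuous, nondecreasing $[0,1]$-valued processes $(A_t)_{t\in\mathbb T}$ with $A_T=1$. Stopping times correspond to the $\{0,1\}$-valued processes.

The set $\mathcal A$ is convex. It is compact in the Hausdorff locally convex topology generated by the maps $A\mapsto\mathbb E\int R_t\,dA_t$, where $R$ ranges over the measurable processes with continuous paths and integrable $\sup_t|R_t|$; see [1], [6]. The law $\mu_A$ of the reward is given by
$$
\int u\,d\mu_A=\mathbb E\int u(Y_t)\,dA_t .
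$$

**Proposition 6.1.** *In an atomless model, let $\Lambda:\mathcal A\to\mathbb R$ be upper semicontinuous and a nondecreasing function of $\mu_A$ for the stochastic order. Suppose that every element of $\mathcal A$ lies in a closed set*
$$
\mathcal C=\Big\{A\in\mathcal A:\ \int f_i\,d\mu_A\le c_i,\ \ i=1,\dots,d\Big\}
$$
*on which $\Lambda$ is convex. Here the $f_i$ are Borel functions such that $|f_i(Y_t)|$ is dominated, uniformly in $t$, by an integrable variable. Then $\Lambda$ attains its maximum at a stopping time.*

We now turn to the model (3.1). Put
$$
h=\sigma\sqrt\Delta,\qquad\kappa=K(1-e^{-r\Delta}),\qquad\xi=\log X_t,\qquad\eta=\log(e^{-r\Delta}X_{t+\Delta}+\kappa).
$$
The two rewards are $e^{-rt}(K-e^\xi)^+$ and $e^{-rt}(K-e^\eta)^+$. With a standard normal $N$ independent of $\xi$, we have $\{\eta<y\}=\{\xi+hN<\beta(y)\}$, where
$$
\beta(y)=\log(e^y-\kappa)+(\delta+\sigma^2/2)\Delta,
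$$
and $\beta(y)=-\infty$ if $e^y\le\kappa$.

The variable selected from $\xi,\eta$ by a rule $g$ has distribution function
$$
F_g(y)=F(y)+\int g(x)f(x)L(x,y)\,dx,\qquad L(x,y)=\mathcal N\Big(\frac{\beta(y)-x}h\Big)-\mathbf 1_{\{x<y\}}. \tag{6.1}
$$
The value of $g$ is $e^{-rt}J(g)$, where
$$
J(g)=\int_{-\infty}^{\log K}w(F_g(y))\,e^y\,dy .
$$
The rules form a weak\* compact metrizable subset of $L^\infty(\mathbb R)$, in which the indicators are dense. By dominated convergence, $J$ is continuous on this set. Thus optimal rules exist, and a solution of (2.1) would be an optimal rule.

Let $\gamma$ be the standard normal density, and define the even kernels
$$
k(v)=\mathbb E(N-|v|)^+,\qquad a=k-k*\gamma .
$$
For a kernel $u$, write $u_h=h^{-1}u(\cdot/h)$. Direct calculation gives, for bounded $H$,
$$
\int k=\tfrac12,\qquad k'(v)=\mathcal N(v)-\mathbf 1_{\{v>0\}},\qquad h^2(k_h*H)''=\gamma_h*H-H. \tag{6.2}
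$$
On $I$, put $c(x)=-w''(F(x))f(x)e^x>0$.

**Proposition 6.2.** *Assume (W), and let $I_0\subset I$ be a compact interval. For small $\Delta$ and every optimal rule $g$, there is $\varphi\in W^{2,\infty}(I_0)$ such that, a.e. on $I_0$,*
$$
g=1\ \text{ on }\{\varphi>0\},\qquad g=0\ \text{ on }\{\varphi<0\}, \tag{6.3}
$$
$$
\varphi=h^2c\,\big(\lambda-a_h*g+O(h)\big), \tag{6.4}
$$
$$
\varphi''=c\,\big(g-2\gamma_h*g+\gamma_h*\gamma_h*g\big)+O(h). \tag{6.5}
$$
*The error terms are uniform on $I_0$ and in $g$.*

The next result says that an optimal rule can neither jump nor oscillate on the diffusive scale $h$.

**Proposition 6.3.** *Assume (W). As $\Delta\downarrow0$, the following hold uniformly over optimal rules $g$.*

*(a) $\|g-2k_h*g\|_{L^\infty(I_0)}\to0$ for each compact $I_0\subset I$.*

*(b) $2k_h*g(x)\to\mathbf 1_{\{\lambda(x)>0\}}$ for each $x\in I$ with $\lambda(x)\neq0$.*

## 7. Proofs

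The letters $C$ and $c_0$ denote positive constants that may change from line to line.

### 7.1. Proof of Proposition 6.1

Among the maximizers of $\Lambda$, let $\mathcal M$ consist of those which maximize $\mathbb E\int t\,dA_t$. This set is nonempty and compact.

Each $A\in\mathcal M$ has $A_0=0$. Otherwise, moving the mass at $0$ to $T$ would increase $\mathbb E\int t\,dA_t$. It would not decrease $\Lambda$, since $Y_0=0\le Y_T$.

Choose a set $\mathcal C$ as in the statement which meets $\mathcal M$. By the Krein–Milman lemma, the compact set $\mathcal M\cap\mathcal C$ has an element $A$ that is not the midpoint of two distinct elements of this set.

Suppose that $A$ is not a stopping time, and let $A_{s-}$ denote its mass on $[0,s[$. Then for some $s\in\mathbb T\setminus\{0\}$, the process
$$
D_t=\mathbf 1_{\{t\ge s\}}(A_t-A_{s-})(1-A_t)
$$
is not identically zero with positive probability. For finite $\mathbb T$, take $s$ to be the first positive date. For $\mathbb T=[0,T]$, use $A_{s-}\to0$ as $s\downarrow0$.

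Split the set $\{\mathrm P(D\not\equiv0\mid\mathcal F_s)>0\}$ into $d+1$ sets of positive probability in $\mathcal F_s$. Some nonzero linear combination $\zeta$ of their indicators satisfies $|\zeta|\le1$ and
$$
\mathbb E\Big[\zeta\int f_i(Y_t)\,dD_t\Big]=0,\qquad i=1,\dots,d .
$$
The maps $u\mapsto u\pm\zeta(u-A_{s-})(1-u)$ are nondecreasing on $[A_{s-},1]$ and fix both endpoints. Hence $A\pm\zeta D$ are two distinct elements of $\mathcal C$.

By convexity, both maximize $\Lambda$. As $\mathbb E\int t\,dA_t$ is affine in $A$, both belong to $\mathcal M$. This contradicts the choice of $A$. $\Box$

### 7.2. Proof of Theorem 3.1

**(i) implies (ii).** Put $S_A(x)=\mu_A(]x,\infty[)$ and $\Lambda(A)=\int_0^\infty w(S_A(x))\,dx$. The map $A\mapsto\mu_A$ is continuous for the metrizable topology of weak convergence, and $S_A(x)\le\mathrm P(Y^*>x)$. So $\Lambda$ is continuous by dominated convergence.

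Let $\alpha_1,\dots,\alpha_{n-1}$ be the interior breakpoints of $w$. Given an element of $\mathcal A$, choose quantiles $x_j$ of its reward so that it belongs to
$$
\mathcal C=\{A:\ \mu_A(]x_j,\infty[)\le\alpha_j\le\mu_A([x_j,\infty[),\ \ 0<j<n\}.
$$
This set is closed by the portmanteau theorem.

Fix $x\notin\{x_1,\dots,x_{n-1}\}$. The numbers $S_A(x)$, $A\in\mathcal C$, all lie on the same side of each $\alpha_j$. They therefore lie in a single interval on which $w$ is convex. Thus $\Lambda$ is convex on $\mathcal C$, and Proposition 6.1 applies.

Clearly (ii) implies (iii) and (iv). We now assume that $w$ is not piecewise convex and refute both (iii) and (iv).

**Step 1: infinitely many peaks.** Call $u\in\,]0,1[$ a *peak* if there are $s\in\mathbb R$ and $\varrho>0$ such that
$$
w(u+z)<w(u)+sz\qquad\text{for }0<|z|\le\varrho. \tag{7.1}
$$
Monotonicity of $w$ forces $s>0$.

Every interval $[u',u'']$ on which $w$ is not convex has a peak in its interior. Indeed, after shrinking the interval we may assume that $w$ exceeds its chord $l$ somewhere. For small $\epsilon>0$, the function $w(u)-l(u)+\epsilon(u-u')(u-u'')$ then has an interior maximum, and a maximizer is a peak.

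Hence there are infinitely many peaks. Choose a strictly monotone sequence $u_0,u_1,\dots$ of them, with corresponding $s_j$ and $\varrho_j$.

**Step 2: the rewards.** Divide $]0,1[$, up to endpoints, into consecutive open intervals $B_0,B_1,\dots$ of lengths $l_j=2^{-j-1}$. If $(u_j)$ decreases, order them from left to right and put $\iota=1$. Otherwise, order them from right to left and put $\iota=-1$. In both cases $B_0$ and $B_1$ meet at $1/2$.

Let $p=|u_0-u_1|/2$. The step function equal to $u_j-p\mathbf 1_{\{x<1/2\}}$ on $B_j$ has values in $]0,1-p[$, and it jumps strictly downwards between adjacent intervals. Shrink the $\varrho_j$ so that $\varrho_j\le1/2$, and so that both properties persist when the value on each $B_j$ is changed by at most $\varrho_j$.

Choose decreasing numbers $\epsilon_j\in\,]0,\varrho_j]$, $j\ge1$, with $\sum_{j\ge1}l_js_j\epsilon_j\le l_0s_0\varrho_0$. For $u\in\,]0,1[$, set
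$$
d_j(u)=\iota\,\epsilon_ju^j\quad(j\ge1),\qquad d_0(u)=-\frac1{l_0s_0}\sum_{j\ge1}l_js_jd_j(u).
$$
Then
$$
|d_j|\le\varrho_j\quad(j\ge0),\qquad\sum_{j\ge0}l_js_jd_j=0. \tag{7.2}
$$

By Brownian scaling we may take $T=5$. Choose $E\in\mathcal F_1$ with $\mathrm P(E)=p$. By the Borel isomorphism theorem, there is a $]0,1[$-valued variable $U$ generating $\mathcal F_2$ up to null sets. Define $[0,1]$-valued variables $R_1,R_2$ as follows.

- On $E^c$, let $R_1=R_2$ be $\mathcal F_1$-measurable, with
$$
\mathrm P(R_1>x,\,E^c)=u_j-p\mathbf 1_{\{x<1/2\}}-\tfrac12\mathbb E[\mathbf 1_Ed_j(U)],\qquad x\in B_j .
$$
- On $E$, let $R_1=1/2$, and let $R_2$ be a function of $U$ and $W_4-W_3$, with
$$
\mathrm P(R_2>x\mid\mathcal F_3)=\mathbf 1_{\{x<1/2\}}+d_j(U),\qquad x\in B_j .
$$

The right-hand sides are nonincreasing in $x$, with values in $[0,1-p]$ and $[0,1]$ respectively. Such variables therefore exist by the quantile transform. The process
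$$
Y_t=(1-|t-2|)^+R_1+(t-4)^+R_2,\qquad0\le t\le5,
$$
is continuous, adapted and $[0,1]$-valued, and $Y_0=0$.

**Step 3: the value.** For $\tau\in\mathcal T$, put
$$
Z=R_1\mathbf 1_{\{\tau\le3\}}+R_2\mathbf 1_{\{\tau>3\}},\qquad g=\mathrm P(\tau>3\mid\mathcal F_2).
$$
Then $Y_\tau\le Z$, and for $x\in B_j$,
$$
\mathrm P(Z>x)=u_j+z_j,\qquad z_j=\mathbb E\big[\mathbf 1_E\,(g-\tfrac12)\,d_j(U)\big].
$$
By (7.2), $|z_j|\le\varrho_j$ and $\sum_jl_js_jz_j=0$. So (7.1) gives
$$
\mathcal E^w(Y_\tau)\le\mathcal E^w(Z)=\sum_jl_jw(u_j+z_j)\le\sum_jl_jw(u_j)=:V. \tag{7.3}
$$
The last inequality is strict unless every $z_j$ vanishes.

For each $n$, Lyapunov's convexity theorem provides an $\mathcal F_2$-measurable indicator $g$ with $z_0=\dots=z_n=0$. The stopping time $2+3g$ has value at least $V-2^{-n-1}$. Thus $V$ is the supremum both for $\mathbb T=[0,5]$ and for $\mathbb T=\{0,2,5\}$.

**Step 4: the value is not attained.** Suppose that $\mathcal E^w(Y_\tau)=V$. Then every $z_j$ vanishes, so $\mathbf 1_E(g-\frac12)U$ is orthogonal to all polynomials in $U$. These are dense in $L^2(\mathcal F_2)$. Hence $g=1/2$ a.s. on $E$.

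Let $B_i$ be the interval with right endpoint $1/2$. By (7.1) and monotonicity, $w(u)<w(u_i)$ for all $u<u_i$. Equality in (7.3) therefore implies $\mathrm P(Y_\tau>x)=\mathrm P(Z>x)$ for a.e. $x\in B_i$. Letting $x\uparrow1/2$, we obtain $\mathrm P(Y_\tau<1/2\le Z)=0$.

On $E\cap\{\tau\le3\}$, this forces $Y_\tau=1/2$ and hence $\tau=2$. So $E\cap\{\tau>3\}$ agrees a.s. with $E\cap\{\tau>2\}\in\mathcal F_2$. Then $g\in\{0,1\}$ on $E$, a contradiction. $\Box$

### 7.3. Proof of Proposition 3.3

Put $\Gamma(A,x)=\int\Phi^*(x+y)\,\mu_A(dy)-x$. This function is continuous and affine in $A$, and convex in $x$. It is bounded below by $\Phi^*(x)-x$. Hence $\Lambda(A)=\min_x\Gamma(A,x)$ is well defined and upper semicontinuous. It is also nondecreasing in $\mu_A$.

Let $\mathcal C_x$ be the closed set of those $A$ for which $x$ minimizes $\Gamma(A,\cdot)$. These sets cover $\mathcal A$, and $\Lambda$ is affine on each of them. In terms of one-sided derivatives,
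$$
\mathcal C_x=\Big\{A:\ \int(\Phi^*)'_-(x+y)\,\mu_A(dy)\le1\le\int(\Phi^*)'_+(x+y)\,\mu_A(dy)\Big\}.
$$
Moreover, $0\le(\Phi^*)'_\pm(x+Y_t)\le\Phi^*(x+1+Y^*)-\Phi^*(x)$, and the last variable is integrable. By Proposition 6.1, a stopping time $\tau^*$ maximizes $\Lambda$.

Fan's minimax theorem [7] gives $\max_A\inf_x\Gamma=\inf_x\max_A\Gamma$. The function $\max_A\Gamma(A,\cdot)$ is finite, convex and coercive, so it has a minimizer $x^*$. The pair $(\tau^*,x^*)$ is a saddle point. $\Box$

### 7.4. Proof of Proposition 6.2

Choose a compact interval $I_1\subset I$ containing $I_0$ in its interior. Uniformly on $I_1$, together with two derivatives,
$$
\beta(y)-y=-h^2b(y)+O(h^4),\qquad b(y)=\frac{rKe^{-y}-\delta}{\sigma^2}-\frac12. \tag{7.4}
$$

**Step 1: the first order condition.** For small $h$, we have $\beta(y)\le y+1$ for all $y$. On the event $\{\xi<\beta(y)-1,\ N<0\}$, both $\xi$ and $\eta$ are less than $y$. On $\{\xi>\log K+1,\ N>0\}$, both are at least $\log K$. Hence every rule satisfies
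$$
\tfrac12F(\beta(y)-1)\le F_g(y)\le\tfrac12+\tfrac12F(\log K+1),\qquad y<\log K. \tag{7.5}
$$

Let $x\in I_0$, and let $y\notin I_1$ satisfy $\kappa<e^y<K$. Put $z=|\beta(y)-x|$. For small $h$, we have $z\ge c_0$ and $L(x,y)=\pm\mathcal N(-z/h)$. By (W), (7.5) and the Gaussian tail of $F$,
$$
w'(F_g(y))\le Ce^{Cz^2},\qquad|\partial_x^jL(x,y)|\le Ch^{-j}e^{-z^2/(4h^2)}\quad(j=0,1,2).
$$
Consequently, for small $h$ and every rule,
$$
w'(F_g(y))\,|\partial_x^jL(x,y)|\le e^{-c_0/h^2}\qquad(j=0,1,2). \tag{7.6}
$$
If $e^y\le\kappa$, then $L(x,y)=0$ for $x\in I_0$.

For $y\in I_1$, we have $\int|L(x,y)|\,dx\le\mathbb E|\beta(y)-y-hN|=O(h)$. So $F_g=F+O(h)$ on $I_1$, and $F_g(I_1)$ stays in a compact subset of $F(I)$.

Define
$$
m(y)=w'(F_g(y))e^y,\qquad\varphi(x)=\int_{\log\kappa}^{\log K}m(y)L(x,y)\,dy\quad(x\in I_0),
$$
with $\log0=-\infty$. If a rule $\tilde g$ agrees with $g$ outside $I_0$, the bounds above justify differentiation under the integral:
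$$
\frac d{ds}J\big(g+s(\tilde g-g)\big)\Big|_{s=0+}=\int_{I_0}(\tilde g-g)f\varphi\,dx .
$$
For optimal $g$ this derivative is nonpositive, which proves (6.3).

**Step 2: the derivative of $m$.** Differentiating (6.1) gives, a.e. on $I_1$,
$$
F_g'(y)=(1-g(y))f(y)+\beta'(y)\,\big(\gamma_h*(gf)\big)(\beta(y)). \tag{7.7}
$$
The convolution has Lipschitz constant $O(1/h)$, and $f$ is Lipschitz. Thus (7.4) yields $F_g'=f\,(1-g+\gamma_h*g)+O(h)$.

Put $m_0(y)=w'(F(y))e^y$, so that $m_0'=m_0-c$. On $I_1$ we obtain
$$
m=m_0+O(h),\qquad m'=m_0'+c\,(g-\gamma_h*g)+O(h). \tag{7.8}
$$
By (W), the functions $m_0'$ and $c$ are Lipschitz on $I_1$.

**Step 3: the expansions.** Call a function negligible if its $C^2(I_0)$-norm is $O(e^{-c_0/h^2})$. By (7.6) and (6.2), $\varphi=\varphi_1+\varphi_2$ up to a negligible term, where
$$
\varphi_1(x)=\int_{I_1}m(y)\,k'\Big(\frac{y-x}h\Big)dy,
$$
$$
\varphi_2(x)=\int_{I_1}m(y)\Big[\mathcal N\Big(\frac{\beta(y)-x}h\Big)-\mathcal N\Big(\frac{y-x}h\Big)\Big]dy .
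$$

Integration by parts gives $\varphi_1=-h^2k_h*(m'\mathbf 1_{I_1})$, up to negligible boundary terms. From (6.2) and (7.8), on $I_0$,
$$
\varphi_1=-h^2\big(\tfrac12m_0'+c\,a_h*g+O(h)\big),
$$
$$
\varphi_1''=c\,(g-2\gamma_h*g+\gamma_h*\gamma_h*g)+O(h).
$$

For $\varphi_2$, put $\beta_s(y)=y+s(\beta(y)-y)$. The substitution $z=\beta_s(y)$ gives $\varphi_2=\int_0^1\gamma_h*\psi_s\,ds$, where
$$
\psi_s(\beta_s(y))=\frac{m(y)(\beta(y)-y)}{\beta_s'(y)}\qquad(y\in I_1),
$$
and $\psi_s=0$ outside $\beta_s(I_1)$.

The function $\psi_s$ is $O(h^2)$ everywhere. On a fixed neighbourhood of $I_0$, it equals $-h^2bm_0+O(h^3)$ and has Lipschitz constant $O(h^2)$. Since $\int\gamma_h''=0$ and $\int|z\gamma_h''(z)|\,dz=O(1/h)$, it follows that
$$
\varphi_2=-h^2bm_0+O(h^3),\qquad\varphi_2''=O(h).
$$
Finally,
$$
-\tfrac12m_0'-bm_0=\tfrac12c-(b+\tfrac12)m_0=c\lambda .
$$
Adding the expansions of $\varphi_1$ and $\varphi_2$ gives (6.4) and (6.5). $\Box$

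### 7.5. Proof of Proposition 6.3

Let $\Delta_n\downarrow0$, let $g_n$ be optimal, and let $x_n\to x\in I$. Put $G_n(v)=g_n(x_n+h_nv)$. Both assertions follow, by contradiction, from the next claim.

$(\star)$ *A subsequence of $(G_n)$ converges in $L^\infty_{\rm loc}(\mathbb R)$ to a constant $\vartheta$. If $\lambda(x)\ne0$, then $\vartheta=\mathbf 1_{\{\lambda(x)>0\}}$.*

Pass to a subsequence with $G_n\to G$ weak\*. For each integrable kernel $u$, equicontinuity gives $u*G_n\to u*G$ locally uniformly. Apply Proposition 6.2 on a compact neighbourhood of $x$, and set
$$
\Psi_n(v)=\frac{\varphi_n(x_n+h_nv)}{h_n^2\,c(x)} .
$$
By (6.4), $\Psi_n\to\Psi:=\lambda(x)-a*G$ locally uniformly.

**Step 1: the weak limit is constant.** Let $\vartheta_0=\mathbf 1_{\{\lambda(x)\ge0\}}$ and $H=G-\vartheta_0$. By (6.3), $(G_n-\vartheta_0)\Psi_n\ge0$. In the limit, $H\Psi\ge0$. Since $\int a=0$, this means
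$$
H\,(a*H)+|\lambda(x)|\,|H|\le0\quad\text{a.e.}
$$
Multiply by $\chi_R^2$, where $\chi_R$ is the cutoff of Appendix A, and integrate. Lemma A.1 gives
$$
\|k'*(\chi_RH)\|_2^2+|\lambda(x)|\int\chi_R^2|H|\le C/R .
$$
Letting $R\to\infty$, Fatou's lemma yields $k'*H=0$ and $\lambda(x)H=0$.

By (6.2), $H=\gamma*H$. Iterating, $H=\gamma_{\sqrt j}*H$ for every $j\in\mathbb N$. So $H$ has a version with Lipschitz constant at most $j^{-1/2}$ for every $j$, and it is constant. Thus $G\equiv\vartheta\in[0,1]$ and $\Psi\equiv\lambda(x)$.

**Step 2: the convergence is locally uniform.** If $\lambda(x)\neq0$, then on each compact set $\Psi_n$ eventually has the sign of $\lambda(x)$. In this case $(\star)$ follows from (6.3).

Suppose that $\lambda(x)=0$, and fix $R$. Uniformly a.e. on $[-R-1,R+1]$, (6.4) and (6.5) give
$$
\Psi_n=o(1),\qquad\Psi_n''=G_n-\vartheta+o(1). \tag{7.9}
$$

Assume that $\vartheta<1$, that $n$ is large, and that $\Psi_n(v_0)>0$ for some $|v_0|\le R$. Move away from $v_0$ in a direction in which the derivative of $\Psi_n$ at $v_0$ is nonnegative. As long as $\Psi_n$ is positive, we have $G_n=1$ and $\Psi_n''\ge(1-\vartheta)/2$. So $\Psi_n$ keeps increasing, and it exceeds $(1-\vartheta)/4$ after a unit distance. This contradicts (7.9).

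Thus, for large $n$, the set $\{\Psi_n>0\}\cap[-R,R]$ is empty unless $\vartheta=1$. Likewise, $\{\Psi_n<0\}\cap[-R,R]$ is empty unless $\vartheta=0$. On both sets, therefore, $G_n=\vartheta$ a.e.

On $\{\Psi_n=0\}$ we have $\Psi_n''=0$ a.e., because $\Psi_n\in W^{2,\infty}$. There (7.9) gives $G_n=\vartheta+o(1)$. This proves $(\star)$. $\Box$

### 7.6. Proof of Theorem 3.4

**(i)** Choose $x_\pm\in I$ with $\lambda(x_-)<0<\lambda(x_+)$. Let $\Delta$ be small and $g$ optimal. By Proposition 6.3, the continuous function $\bar g=2k_h*g$ satisfies $\bar g(x_-)<1/2<\bar g(x_+)$, and $|g-\bar g|\le1/12$ a.e. between these two points. By continuity, $|\bar g-1/2|\le1/12$ on some nondegenerate interval between them. On that interval, $1/3\le g\le2/3$ a.e.

**(ii)** Put $G(v)=g_\Delta(x_*+\varepsilon v)$ and $\nu=h/|\varepsilon|$. Then $\nu\to0$ and $\lambda'(x_*)\varepsilon=3\nu^2/8>0$. Let $\Psi(v)$ be the value of $\varphi/(h^2c\,\lambda'(x_*)\varepsilon)$ at $x_*+\varepsilon v$. By (6.4), locally uniformly,
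$$
\Psi(v)=v-\tfrac83\nu^{-2}(a_\nu*G)(v)+o(1).
$$

The function $\Pi$ is $C^1$, with $\Pi''(v)=-\frac32v\mathbf 1_{\{|v|<1\}}$. By (6.2),
$$
\nu^{-2}a_\nu*\Pi=-k_\nu*k_\nu*\Pi''\longrightarrow-\tfrac14\Pi''\quad\text{in }L^1 .
$$
With $H=G-\Pi$, we therefore have
$$
\Psi(v)=v\mathbf 1_{\{|v|\ge1\}}-\tfrac83\nu^{-2}(a_\nu*H)(v)+e_\Delta(v),
$$
where $e_\Delta\to0$ in $L^1_{\rm loc}$.

Since $0\le\Pi\le1$, (6.3) gives $H\Psi\ge0$. For $|v|\ge1$, we have $vH(v)=-|vH(v)|$. Hence, on each compact set and for small $\Delta$,
$$
\tfrac83\nu^{-2}H\,(a_\nu*H)+|H|\mathbf 1_{\{|v|\ge1\}}\le|e_\Delta|\quad\text{a.e.}
$$

We may assume $M\ge3$. Fix $R\ge M+1$ and put $u=k_\nu*(\chi_RH)$. Multiply the last inequality by $\chi_R^2$ and integrate. Lemma A.1 gives
$$
\|u'\|_2^2+\int_1^4|H|\le C/R+o(1),
$$
with $C$ independent of $R$. As $k_\nu$ concentrates at zero, $\int_2^3|u|\le\int_1^4|H|+o(1)$. Consequently,
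$$
\sup_{|v|\le M}|u(v)|\le\int_2^3|u|+\sqrt{2M}\,\|u'\|_2\le C/R+C\sqrt{M/R}+o(1).
$$

Also, $u-k_\nu*H\to0$ uniformly on $[-M,M]$. Letting first $\Delta\downarrow0$ and then $R\to\infty$, we find that $k_\nu*H\to0$ uniformly on $[-M,M]$.

Since $2k_\nu*\Pi\to\Pi$ uniformly, it follows that $2k_\nu*G\to\Pi$ uniformly on $[-M,M]$. By Proposition 6.3(a), $G-2k_\nu*G\to0$ in $L^\infty([-M,M])$, which completes the proof. $\Box$

### 7.7. Proof of Corollary 3.5

Concavity gives $uw'(u)\le1$, so (W) holds with $I=\,]-\infty,\log K[$. If $\delta\ge r$, the limit of $\lambda$ at $\log K$ is at least $1/2$.

Put $q=w'(F)>0$. If $\lambda\ge0$ throughout $I$, then
$$
-(\log q)'(x)\ge2(rKe^{-x}-\delta)/\sigma^2 .
$$
Since $r>0$, this implies $\log q(x)\ge c_0e^{-x}$ as $x\to-\infty$. But $\log q\le-\log F=O(x^2)$. Thus $\lambda$ is negative somewhere, and Theorem 3.4(i) applies.

Fix a small $\Delta$, let $J^*=\max J$, and suppose that the asserted lower bound fails. Then there are integers $n_j\ge1$ and indicators $g_j$ with at most $2n_j$ jumps such that
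$$
n_j^2\,\big(J^*-J(g_j)\big)\to0 .
$$
Along a subsequence, $g_j$ converges weak\* to an optimal rule $g$. By the proof of Theorem 3.4(i), $1/3\le g\le2/3$ a.e. on a nondegenerate compact interval $B$ between $x_-$ and $x_+$.

Put $D_j=F_{g_j}-F_g$. By (7.7) and weak\* convergence,
$$
D_j'=(g-g_j)f+o(1)\quad\text{uniformly a.e. on }B .
$$
For large $j$, the interval $B$ thus splits into at most $2n_j+1$ intervals, on each of which $D_j'$ has a constant sign and $|D_j'|\ge c_0$. Such an interval of length $l$ contributes at least $c_0^2l^3/12$ to $\int D_j^2$. By convexity of $l^3$,
$$
\int_BD_j^2\ge\frac{c_0^2\,|B|^3}{12\,(2n_j+1)^2}.
$$

By (7.5), $F_g(B)$ and all $F_{g_j}(B)$ lie in one compact subinterval of $]0,1[$. The distortion $w$ is strongly concave there and concave everywhere. Therefore
$$
J^*\ge J\Big(\frac{g+g_j}2\Big)\ge\frac{J^*+J(g_j)}2+c_0\int_BD_j^2 .
$$
This gives $J^*-J(g_j)\ge c_0n_j^{-2}$ for large $j$, a contradiction. $\Box$

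## Appendix A

Fix $\chi\in C_c^1(\mathbb R)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$, and put $\chi_R=\chi(\cdot/R)$. The following estimate is a convolution version of the IMS localization formula from spectral theory.

**Lemma A.1.** *There is a constant $C$ such that, for all $h,R>0$ and all measurable $H$ with $|H|\le1$,*
$$
\big\|\big(k_h*(\chi_RH)\big)'\big\|_2^2\le h^{-2}\int\chi_R^2\,H\,(a_h*H)+\frac CR .
$$

*Proof.* By (6.2), $a_h=-h^2(k_h)'*(k_h)'$. As $(k_h)'$ is odd, the left-hand side equals $h^{-2}\int\chi_RH\,\big(a_h*(\chi_RH)\big)$. As $a_h$ is even,
$$
\begin{aligned}
&\int\chi_RH\,\big(a_h*(\chi_RH)\big)-\int\chi_R^2H\,(a_h*H)\\
&\qquad=-\frac12\iint a_h(x-y)\big(\chi_R(x)-\chi_R(y)\big)^2H(x)H(y)\,dx\,dy .
\end{aligned}
$$
Since $\|\chi_R(\cdot+z)-\chi_R\|_2^2\le z^2\|\chi'\|_2^2/R$, the last expression is at most
$$
\frac{h^2\|\chi'\|_2^2}{2R}\int v^2|a(v)|\,dv .\qquad\Box
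$$
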